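# Counting the Cones in Exact Relaxations of Ratios with a Common Denominator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $x$ range over a polytope $P$ and $y$ over a positive interval. We ask how many conic constraints are needed to describe the convex hull of $(x,y,1/y,x/y)$ exactly, when auxiliary variables and linear inequalities are not counted. For every 0–1 polytope, the minimum number of second-order cones equals the number of vertices, so that disjunctive programming is optimal. Power and exponential cones do not lower this number. For the $n$-cube, linear matrix inequalities of orders $k_1,\dots,k_N\ge2$ suffice if and only if $\sum_j2^{k_j-2}\ge2^n$. For every polytope of dimension $n$, a single matrix inequality suffices, and its least order is $n+2$. The vertex count does not extend to all polytopes: some with exponentially many vertices need only polynomially many second-order cones. Finally, we find the exact number of second-order cones for several denominators over a box.

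**Key words:** Convex Hulls, Fractional Programs, Disjunctive Programming, Conic Representations, Kraft Inequality

## 1. Introduction

This paper studies the amount of nonlinearity that an exact convex relaxation of fractional terms must contain. We first treat ratios that share a denominator, and later extend the argument to other convex functions and to several denominators.

Following Zamora and Grossmann [18], Tawarmalani and Sahinidis [17] derived the convex envelope of $x/y$ over a rectangle by disjunctive programming. Their description uses two second-order cones, one for each bound on $x$. When $x$ is a vector, they suggest convexifying one coordinate at a time, which doubles the number of cones at every step. The same growth appears in the recent formulations of Dey and Khajavirad [5] and Khajavirad [12] for box-constrained quadratic programs. It is natural to ask whether two vertices can ever share a cone, and how many cones a larger semidefinite block can replace.

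To pose the question, fix $I=[y^L,y^U]$ with $0<y^L<y^U$ and a nonempty polytope $P\subset\mathbb R^n$, and let
$$H(P)=\operatorname{conv}\{\gamma(x,y): x\in P,\ y\in I\},\qquad \gamma(x,y)=(x,\;y,\;1/y,\;x/y).$$
This set convexifies simultaneously all ratios of an affine function of $x$ to $y$. We allow any finite number of auxiliary variables and linear inequalities, and count only the nonlinear constraints. Lower bounds on the extension complexity of polytopes give no information about this count.

In Section 2, we attach a weight to each cone. The weight is $1$ for second-order cones and for the three-dimensional power and exponential cones. It is $2^{k-2}$ for the semidefinite cone of order $k\ge2$. The main result, in Section 3, is that *over a 0–1 polytope, the total weight of an exact representation is at least the number of vertices*. It applies to all closed pointed cones that are tame, a class containing the semialgebraic cones and those just named. A matching construction identifies every feasible list of block orders over a cube. We then examine what remains true for arbitrary polytopes. Section 4 contains the generalizations.

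## 2. Overview of Conic Representations

In this section, we define the weight of a cone and collect the known results that we use.

DEFINITION 2.1. *A representation of a convex set $S$ by closed pointed convex cones $K_1,\dots,K_N$ is an identity*
$$S=\pi(\Omega),\qquad \Omega=\{\xi: A_j(\xi)\in K_j,\ j=0,\dots,N\},$$
*where $\pi$ and the $A_j$ are affine maps and $K_0$ is a nonnegative orthant of any finite dimension.*

DEFINITION 2.2. *The height of a face $\Phi$ of $K$ is the largest $h$ for which there is a chain of faces $\{0\}=\Phi_0\subsetneq\dots\subsetneq\Phi_h=\Phi$. The index $r(K)$ is the largest $h$ such that $K$ has infinitely many faces of height $h$, with $r(K)=0$ for polyhedral $K$. The weight of $K$ is $w(K)=\omega(r(K))$, where $\omega(0)=0$ and $\omega(h)=2^{h-1}$ for $h\ge1$.*

Only finitely many faces of $K$ have height greater than $r(K)$.

EXAMPLE 2.3. *In the semidefinite cone of order $k\ge2$, height equals rank. A linear matrix inequality (LMI) of order $k$ therefore has index $k-1$ and weight $2^{k-2}$. Second-order cones of dimension at least three, three-dimensional power cones, and the exponential cone have only finitely many faces other than rays. They have index and weight $1$.*

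The face *generated* by finitely many vectors of $K$ is the smallest face containing them. Their sum $a$ lies in its relative interior, and the face consists of those $b\in K$ with $Ca-b\in K$ for some $C>0$. One constant $C$ works for all $b$ in a bounded subset of the face (see [14, 15]).

In proving lower bounds, we replace each $K_j$ by its smallest face containing $A_j(\Omega)$. This does not increase its index, and it makes the system strictly feasible relative to the spans of the cones. We also include $1\ge0$ among the linear inequalities. Conic duality then takes the following form.

THEOREM 2.4 ([10, 15]). *For every affine function $F\ge0$ on $S$, there are linear functionals $B_j\ge0$ on $K_j$ such that $F(\pi(\xi))=\sum_{j=0}^N\langle B_j,A_j(\xi)\rangle$ for all $\xi\in\Omega$.*

We call a set or map *tame* if it is definable in the structure $\mathbb R_{\mathrm{an},\exp}$. Anything described by polynomials and exponentials, using Boolean operations and quantifiers over real variables, is tame. The faces of a tame cone are tame, by the description above.

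THEOREM 2.5 ([6, 7]).

*(a) A tame subset of $\mathbb R$ is a finite union of points and intervals.*

*(b) A tame family of nonempty sets has a tame selection.*

*(c) Given finitely many tame sets and tame maps on an open box, there is a smaller open box on which every map is analytic, and which is contained in or disjoint from each of the sets.*

## 3. Ratios with a Common Denominator

Section 3.1 constructs representations of $H(P)$. Section 3.2 proves the lower bound for 0–1 polytopes, and Section 3.3 combines the two. Section 3.4 treats other polytopes, and Section 3.5 compares the results with earlier ones. We write $(x,y,\rho,z)$ for the coordinates of $H(P)$ and $V$ for the vertex set of $P$.

### 3.1. SEMIDEFINITE REPRESENTATIONS OF $H(P)$

Since $\gamma$ is affine in $x$, the set $H(P)$ is the convex hull of the arcs $\gamma(v,I)$, $v\in V$. Introduce variables $\lambda_v,y_v,\rho_v$ and the linear constraints
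$$\left.\begin{aligned}
&(1,x,y,\rho,z)=\sum_{v\in V}(\lambda_v,\ \lambda_vv,\ y_v,\ \rho_v,\ \rho_vv)\\
&y^L\rho_v\le\lambda_v\le y^U\rho_v\\
&y_v+y^Ly^U\rho_v\le(y^L+y^U)\lambda_v .
\end{aligned}\right\}\tag{1}$$
For $U\subseteq V$, write its points in affine coordinates of $\operatorname{aff}U$, and consider the following LMI of order $\dim U+2$:
$$\sum_{v\in U}\begin{pmatrix}y_v&\lambda_v&\lambda_vv^T\\ \lambda_v&\rho_v&\rho_vv^T\\ \lambda_vv&\rho_vv&\rho_vvv^T\end{pmatrix}\succeq0.\tag{2}$$
The point $\gamma(v,u)$ satisfies (1) and every LMI (2), with $(\lambda_v,y_v,\rho_v)=(1,u,1/u)$ and the other triples zero. These constraints are therefore valid for $H(P)$. We show that they are exact once (2) is imposed for each class of a partition of $V$.

Fix a solution of (1). For a function $f(v,u)=c_vu^2+b_vu+a_v$, put
$$\Lambda(f)=\sum_{v\in V}(c_vy_v+b_v\lambda_v+a_v\rho_v).$$
A concave quadratic that is nonnegative on $I$ is a nonnegative combination of $u-y^L$, $y^U-u$ and their product. Hence (1) gives
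$$\Lambda(f)\ge0\quad\text{if every } f(v,\cdot)\text{ is concave and nonnegative at } y^L \text{ and } y^U.\tag{3}$$

Let $F$ be an affine function that is nonnegative on $H(P)$. Then
$$f(x,u)=uF(\gamma(x,u))=cu^2+b(x)u+a(x)$$
with $a$ and $b$ affine, and the value of $F$ at our solution is $\Lambda(f)$. Since $H(P)$ is compact, exactness amounts to $\Lambda(f)\ge0$ for every such $F$. If $c\le0$, this follows from (3). We may thus assume $c=1$.

The functions $\alpha(x)=\sqrt{f(x,y^L)}$ and $\beta(x)=\sqrt{f(x,y^U)}$ are concave and continuous on $P$. With $\Delta=y^U-y^L$ and $0<\theta<1$,
$$0\le\frac{f(x,y^L+\theta\Delta)}{\theta(1-\theta)}=\frac{\alpha^2}{\theta}+\frac{\beta^2}{1-\theta}-\Delta^2 .$$
Taking the infimum over $\theta$ gives $\alpha+\beta\ge\Delta$. It follows that
$$\max\{y^L-\alpha,\ y^U-\beta\}\le\min\{y^L+\alpha,\ y^U+\beta\}\quad\text{on }P.$$
The left side is convex and the right side is concave, so an affine function $\ell$ lies between them [14, Theorem 31.1]. Equivalently,
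$$(u-\ell(x))^2\le f(x,u)\qquad\text{for }x\in P,\ u\in\{y^L,y^U\}.\tag{4}$$
The difference $f-(u-\ell)^2$ is affine in $u$. By (3), $\Lambda(f)\ge\Lambda((u-\ell)^2)$. The contribution of a class $U$ to the last quantity is a value of the quadratic form (2), and is nonnegative. This proves the following.

THEOREM 3.1. *Let the vertices of a polytope $P$ be partitioned into sets of affine dimensions $d_1,\dots,d_N$. Then $H(P)$ has a representation by LMIs of orders $d_1+2,\dots,d_N+2$.*

The partition into singletons gives the disjunctive formulation, with one rotated second-order cone $y_v\rho_v\ge\lambda_v^2$ per vertex. The partition with one class gives a single LMI of order $\dim P+2$.

### 3.2. A LOWER BOUND OVER 0–1 POLYTOPES

Let $Z\subseteq\{0,1\}^n$ be nonempty. Call a pair $(\ell,m)$ of affine functions *admissible on* $Y\subseteq Z$ if the coefficients of $x_1,\dots,x_n$ in $\ell$ are positive and $m>\ell^2$ on $Y$. Associate with it the function
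$$p(x,t)=t^2-2\ell(x)t+m(x).$$
We work with any convex set $S$ that contains tame curves $\gamma_x:J\to S$, $x\in Z$, defined on an open interval $J$ and having the following property.

**(C)** For every $\tau\in J$ and every pair admissible on $Z$, there are affine functions $F_\varepsilon\ge0$ on $S$, for all small $\varepsilon>0$, such that
$$\lim_{\varepsilon\to0}\varepsilon^{-2}F_\varepsilon(\gamma_x(\tau+\varepsilon t))=p(x,t)\qquad(x\in Z,\ t\in\mathbb R).$$

Consider a representation of $S$ by tame cones. Choose any tame lifts $\xi_x:J\to\Omega$ with $\pi\circ\xi_x=\gamma_x$; they exist by Theorem 2.5(b). Put $a_j(x,u)=A_j(\xi_x(u))$, and let $\Phi_j(Y,u)$ be the face of $K_j$ generated by $a_j(x,u)$, $x\in Y$. We say that $j$ is *moving* if $\Phi_j(Z,u)$ takes infinitely many values as $u$ ranges over $J$. The index $j=0$ is never moving.

We shall bound the total weight of the moving cones. The argument has three steps.

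**Choice of a base point.** If $j$ is moving, call the faces of $K_j$ of height greater than $r(K_j)$ *exceptional*. Otherwise, call all values of $\Phi_j(Z,\cdot)$ exceptional. In both cases there are finitely many exceptional faces.

By Theorem 2.5(c), we may pass to a subinterval on which all $a_j(x,\cdot)$ are analytic and each of the following statements holds everywhere or nowhere:

- $\Phi_j(Z,u)=G$, for a given $j$ and exceptional face $G$;
- $a_j(x,u)\in\Phi_j(Y,u)$, for given $j$, $x$ and $Y$.

Where a statement of the second kind holds, select a tame constant $C(u)$ witnessing it, and shrink the interval again so that $C(u)$ is continuous.

Fix $\tau$ in this subinterval, and let $h_j(Y)$ be the height of $\Phi_j(Y,\tau)$. The function $h_j$ is monotone and $h_j(\emptyset)=0$. Let $\mathcal J$ be the set of $j$ for which $\Phi_j(Z,\tau)$ is not exceptional. Every $j\in\mathcal J$ is moving and satisfies $h_j(Z)\le r(K_j)$. For $j\notin\mathcal J$, the face $\Phi_j(Z,u)$ is constant on the subinterval.

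Nested faces of equal height coincide. Hence there is one constant $C$ such that, for all $u$ near $\tau$,
$$C\sum_{x'\in Y'}a_j(x',u)-a_j(x,u)\in K_j\qquad\text{if }h_j(Y'\cup\{x\})=h_j(Y'),\tag{5}$$
$$C\sum_{x'\in Z}a_j(x',\tau)-a_j(x,u)\in K_j\qquad\text{if }j\notin\mathcal J.\tag{6}$$

**Passage to quadratic polynomials.** Take a pair admissible on $Z$, and apply Theorem 2.4 to $F_\varepsilon$. The functions
$$q_j^\varepsilon(x,t)=\varepsilon^{-2}\langle B_j^\varepsilon,\ a_j(x,\tau+\varepsilon t)\rangle$$
are nonnegative, and their sum over $j$ tends to $p(x,t)$. In particular, they are bounded for each fixed $t$ as $\varepsilon\to0$.

Fix $j$ and $x$. The components of $a_j(x,\tau+s)$ span a finite-dimensional space of analytic functions of $s$. This space has a basis $\phi_k(s)=s^{\nu_k}(1+O(s))$ with distinct integers $\nu_k\ge0$. Write
$$q_j^\varepsilon(x,t)=\sum_kc_k(\varepsilon)\,\varepsilon^{-\nu_k}\phi_k(\varepsilon t).$$
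The functions $\varepsilon^{-\nu_k}\phi_k(\varepsilon t)$ tend to the linearly independent monomials $t^{\nu_k}$. Evaluation at finitely many points therefore shows that the $c_k(\varepsilon)$ are bounded.

Along a subsequence, every $q_j^\varepsilon(x,\cdot)$ thus converges pointwise on $\mathbb R$ to a polynomial $q_j(x,\cdot)$. Since $0\le q_j\le p$, its degree is at most two. For $j\notin\mathcal J$, (6) gives $q_j(x,t)\le C\sum_{x'}q_j(x',0)$, so $q_j(x,\cdot)$ is bounded and hence constant. Applying $B_j^\varepsilon$ to (5) gives inequalities that also pass to the limit.

To record the outcome, say that a set $\mathcal A\subseteq\mathcal J$ *serves* $Y\subseteq Z$ if, for every pair admissible on $Y$, there are constants $c(x)\ge0$ and nonnegative polynomials $q_j(x,\cdot)$, $j\in\mathcal A$, of degree at most two with
$$p(x,t)=c(x)+\sum_{j\in\mathcal A}q_j(x,t)\qquad(x\in Y),\tag{7}$$
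$$q_j(x,t)\le C\sum_{x'\in Y'}q_j(x',t)\quad\text{if }Y'\cup\{x\}\subseteq Y\text{ and }h_j(Y'\cup\{x\})=h_j(Y').\tag{8}$$
We have just seen that $\mathcal J$ serves $Z$.

**Counting.** The idea is to move the minimizers of $p$ on one half of $Y$ far away from those on the other half. A cone can then be useful on one half only if the other half generates a strictly smaller face of it than $Y$ does.

LEMMA 3.2. *If $\mathcal A$ serves a nonempty set $Y$, then $\sum_{j\in\mathcal A}\omega(h_j(Y))\ge|Y|$.*

*Proof.* We use induction on $|Y|$. If $Y=\{x\}$, some $q_j(x,\cdot)$ in (7) is nonzero. By (8) with $Y'=\emptyset$, this $j$ has $h_j(Y)\ge1$.

If $|Y|\ge2$, choose $i$ so that both sets $Y_\sigma=\{x\in Y:x_i=\sigma\}$, $\sigma=0,1$, are nonempty. Put
$$\mathcal A_\sigma=\{j\in\mathcal A: h_j(Y_{1-\sigma})<h_j(Y)\}.$$
We claim that $\mathcal A_\sigma$ serves $Y_\sigma$. Let $(\ell,m)$ be admissible on $Y_\sigma$, let $\eta=1-2\sigma$, and fix $M>2\max_Y|\ell|$. For $D>0$, define
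$$\ell_D=\ell+D(x_i-\sigma),\qquad m_D=m+\eta(D^2+MD)(x_i-\sigma),$$
and let $p_D$ be the associated function. On $Y_\sigma$, the new pair agrees with $(\ell,m)$. On $Y_{1-\sigma}$, we have $x_i-\sigma=\eta$, and so
$$m_D-\ell_D^2=m-\ell^2+(M-2\eta\ell)D,\qquad p_D(x,\eta D)=m+(M-2\eta\ell)D.\tag{9}$$
By the first identity, the new pair is admissible on $Y$ for large $D$. Let $c^D$ and $q_j^D$ satisfy (7) and (8) for it.

For $x\in Y_\sigma$, the polynomials $c^D(x)$ and $q_j^D(x,\cdot)$ lie between $0$ and the fixed polynomial $p(x,\cdot)$. Their coefficients are therefore bounded, and converge along a sequence $D\to\infty$. The limits satisfy (7) and (8) on $Y_\sigma$.

Now let $j\in\mathcal A\setminus\mathcal A_\sigma$ and $x\in Y_\sigma$. By monotonicity of $h_j$, (8) applies with $Y'=Y_{1-\sigma}$. Together with (9), it gives
$$q_j^D(x,\eta D)\le C\sum_{x'\in Y_{1-\sigma}}p_D(x',\eta D)=O(D).$$
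Since the lower coefficients are bounded, the coefficient of $t^2$ in $q_j^D(x,\cdot)$ is $O(1/D)$. The limit is a nonnegative affine function on $\mathbb R$, hence a constant, and can be absorbed into $c(x)$. This proves the claim.

By induction,
$$|Y|\le\sum_{j\in\mathcal A_0}\omega(h_j(Y_0))+\sum_{j\in\mathcal A_1}\omega(h_j(Y_1)).$$
An index in exactly one of $\mathcal A_0,\mathcal A_1$ contributes at most $\omega(h_j(Y))$. An index in both has $h_j(Y_0),h_j(Y_1)\le h_j(Y)-1$, and contributes at most $2\omega(h_j(Y)-1)\le\omega(h_j(Y))$. ∎

Taking $\mathcal A=\mathcal J$ and $Y=Z$ yields the following.

PROPOSITION 3.3. *Suppose that (C) holds. For every representation of $S$ by tame cones and every choice of tame lifts, the moving cones have total weight at least $|Z|$.*

We now verify (C) for the curves $\gamma_x(u)=\gamma(x,u)$ in $H(\operatorname{conv}Z)$. The expression
$$\frac{\tau}{u}\left[(u-\tau)^2-2\varepsilon\ell(x)(u-\tau)+\varepsilon^2m(x)\right]\tag{10}$$
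is an affine function $F_\varepsilon$ of $(x,u,1/u,x/u)$. It is nonnegative for $x\in Z$ because $m>\ell^2$, and it has the required limit. Its coefficients of $\rho$ and $z_i$ are $\tau^3+O(\varepsilon)$ and $2\varepsilon\tau^2\ell_i+O(\varepsilon^2)$, where $\ell_i>0$ is the coefficient of $x_i$ in $\ell$. Both are positive for small $\varepsilon$.

Consequently, $F_\varepsilon$ is also nonnegative on the set $H^+(P)$ obtained from $H(P)$ by allowing $\rho$ and $z$ to increase. This is the set relevant to underestimating the ratios. We have arrived at the main result.

THEOREM 3.4. *Let $P$ be a 0–1 polytope with vertex set $Z$, and let $S$ be convex with $H(P)\subseteq S\subseteq H^+(P)$. Every representation of $S$ by tame cones $K_1,\dots,K_N$ satisfies*
$$\sum_{j=1}^Nw(K_j)\ge|Z|.$$

### 3.3. OPTIMAL REPRESENTATIONS

Theorem 3.4 and the partition into singletons in Theorem 3.1 settle the case of cones of weight one.

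THEOREM 3.5. *For a 0–1 polytope $P$, the minimum number of second-order cones, of arbitrary dimensions, in a representation of $H(P)$ equals the number of vertices of $P$. The minimum is unchanged if all tame cones of weight one are allowed.*

Now let $P=[0,1]^n$, and suppose that $\sum_j2^{k_j-2}\ge2^n$. Put $d_j=\min\{k_j-2,n\}$ and arrange these numbers in nonincreasing order. Cut the lexicographic list of vertices into consecutive runs of lengths $2^{d_1},2^{d_2},\dots$ until it is exhausted. Each run starts at a multiple of its length, so it fits in the list and is the vertex set of a face of dimension $d_j$.

Theorem 3.1 applies to this partition. Blocks can be padded to the prescribed orders, and unused blocks can be taken constant. The converse is Theorem 3.4. Since an affine change of $x$ induces an affine isomorphism of $H(P)$, the conclusion holds for every box.

THEOREM 3.6. *Let $P$ be a box of dimension $n$. Then $H(P)$ has a representation by LMIs of orders $k_1,\dots,k_N\ge2$ if and only if*
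$$\sum_{j=1}^N2^{k_j-2}\ge2^n.$$
*In particular, for $2\le k\le n+2$, the minimum number of LMIs of order $k$ is $2^{n+2-k}$.*

EXAMPLE 3.7. *For $n=10$, one may use $1024$ second-order cones, two LMIs of order $11$, or one LMI of order $12$. Ten LMIs of orders $11,10,\dots,2$ have total weight $1023$, and no system of linear inequalities makes them sufficient. With one more second-order cone, a representation exists.*

### 3.4. RELAXING THE 0–1 REQUIREMENT

We first show that the order of the single LMI in Section 3.1 is optimal for every polytope. We may assume that $P\subset\mathbb R^n$ has dimension $n$.

For each affine $\ell$ with $\ell(V)\subset(y^L,y^U)$, the affine functions $m$ with $m\ge\ell^2$ on $V$ form a nonempty polyhedron containing no line. At a vertex of this polyhedron, equality holds at $n+1$ affinely independent points $v_0,\dots,v_n$ of $V$. There are finitely many such tuples, and each works for a semialgebraic set of functions $\ell$. One tuple therefore works for a nonempty open set, which we parametrize by $\tau=(\ell(v_0),\dots,\ell(v_n))$.

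Take a representation of $H(P)$ by tame cones, and let $a_j(i,u)$ be the image under $A_j$ of a tame lift of $\gamma(v_i,u)$. Let $\Phi_j(\tau)$ be the face generated by $a_j(0,\tau_0),\dots,a_j(n,\tau_n)$. Let $\Phi_j^i(\tau)$ be the face generated when the $i$th vector is omitted. Restrict $\tau$ to an open box on which each of the following statements holds everywhere or nowhere:

- $a_j(i,\tau_i)\in\Phi_j^i(\tau)$;
- $\Phi_j(\tau)=G$, for a given face $G$ of height greater than $r(K_j)$.

Fix $\tau$ in this box. The expression $(u^2-2\ell(x)u+m(x))/u$ defines an affine function that is nonnegative on $H(P)$ and equals $(u-\tau_i)^2/u$ at $\gamma(v_i,u)$. Its multipliers $B_j$ from Theorem 2.4 therefore vanish on $\Phi_j(\tau)$.

For each $i$, choose $\tau'$ in the box that differs from $\tau$ exactly in coordinate $i$. Some $j=j(i)$ has $\langle B_j,a_j(i,\tau_i')\rangle>0$, so $a_j(i,\tau_i')\notin\Phi_j(\tau)$. This has two consequences. First, $\Phi_j$ is not constant on the box, so $\Phi_j(\tau)$ has height at most $r(K_j)$. Second, $a_j(i,\tau_i')\notin\Phi_j^i(\tau)=\Phi_j^i(\tau')$, so the choice of the box gives $a_j(i,\tau_i)\notin\Phi_j^i(\tau)$.

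Adding the vectors with $j(i)=j$ one at a time thus generates a strictly increasing chain of faces of $\Phi_j(\tau)$. There are at most $r(K_j)$ such vectors. Summing over $j$ and using Theorem 3.1, we obtain the following.

THEOREM 3.8. *For every polytope $P$, a representation of $H(P)$ by tame cones satisfies $\sum_jr(K_j)\ge\dim P+1$. The least order of a single LMI representing $H(P)$ is $\dim P+2$.*

We next show that Theorem 3.5 fails for general polytopes. Let $n\ge21$. Two independent uniform sign vectors satisfy $|s^Ts'|>n/2$ with probability at most $2\exp(-n/8)$, by Hoeffding's inequality. A union bound gives a set $W\subset\{-1,1\}^n$ of size $\lfloor\exp(n/16)\rfloor$ with $|s^Ts'|\le n/2$ for all distinct $s,s'\in W$. Put $R=0.99n$ and
$$V=W\cup\{\pm Re_i:i=1,\dots,n\},\qquad P=\operatorname{conv}V.$$
Every $v\in V$ is a vertex, since it is the unique maximizer of $v^Tx$ over $V$. To (1), add the valid second-order cone constraints
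$$\sum_{v\in U}\begin{pmatrix}y_v&\lambda_v\\ \lambda_v&\rho_v\end{pmatrix}\succeq0.\tag{11}$$
Here $U$ ranges over the $2n$ singletons $\{Re_i\}$ and $\{-Re_i\}$, and over the subsets of $W$ obtained by fixing $21$ coordinates.

To prove exactness, take $f$ and $\ell$ as in (4), and let $b$ be the gradient of $\ell$. For either endpoint $u$ of $I$,
$$\psi(x):=f(x,u)-(u-\ell(x))^2=m(x)-(b^Tx)^2$$
with $m$ affine, and $\psi\ge0$ on $P$. In particular, $m(\pm Re_i)\ge R^2b_i^2$.

Let distinct $s,s'\in W$ agree exactly on the coordinates in $A$. Then $k=|A|$ lies in $[n/4,3n/4]$. Their midpoint is the convex combination with weight $1/R$ on $Rs_ie_i$ for $i\in A$, and weight $(R-k)/(2R(n-k))$ on each of $\pm Re_i$ for $i\notin A$. Hence
$$\frac{m(s)+m(s')}2\ge R\sum_{i\in A}b_i^2+\frac{R(R-k)}{n-k}\sum_{i\notin A}b_i^2\ge0.95\,n\|b\|^2.$$
By the Cauchy–Schwarz inequality,
$$\frac{(b^Ts)^2+(b^Ts')^2}2=\Big(\sum_{i\in A}b_is_i\Big)^2+\Big(\sum_{i\notin A}b_is_i\Big)^2\le0.75\,n\|b\|^2 .$$
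So $\psi<n\|b\|^2/5$ at no more than one point of $W$. Over both endpoints, there are at most two such points. Choose a map $s:W\to\{-1,1\}^n$ that fixes these points and depends on only one coordinate of its argument.

Draw $i_1,\dots,i_{20}$ independently and uniformly from $\{1,\dots,n\}$. Set $q=\ell$ on $V\setminus W$ and
$$q(v)=\ell(s(v))+\frac n{20}\sum_{r=1}^{20}b_{i_r}\big(v_{i_r}-s(v)_{i_r}\big)\qquad(v\in W).$$
The mean of $q(v)$ is $\ell(v)$. Its variance is at most $n\|b\|^2/5$, and is zero when $s(v)=v$. Therefore $\mathbb E(u-q(v))^2\le f(v,u)$ at both endpoints, for all $v\in V$. By (3), $\Lambda(f)\ge\mathbb E\,\Lambda((u-q)^2)$.

On $W$, each realization of $q$ depends on at most $21$ coordinates. It is thus constant on the classes of a partition of $V$ into sets appearing in (11), and so $\Lambda((u-q)^2)\ge0$. This establishes exactness.

THEOREM 3.9. *For every $n\ge21$, there is a polytope $P\subset\mathbb R^n$ with more than $\exp(n/16)$ vertices such that $H(P)$ has a representation by at most $2n+2^{21}\binom n{21}$ second-order cones.*

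### 3.5. RELATION TO EARLIER WORKS

The passage from ratios to quadratics in Section 3.1 is an instance of the projective correspondence of He, Liu and Tawarmalani [11]. The matrix in (2) is a moment matrix of the usual Shor type. When $P$ is a segment, the existence of a representation by one LMI of order three also follows from Anstreicher and Burer [1]. The formulations of [5, 12, 17] provide upper bounds on the number of cones.

Fawzi [8], Averkov [2] and Saunderson [15] prove that certain sets have no representation at all by small blocks, or by cones with short chains of faces. Measuring a cone by its chains of faces is taken from [15]. Expanding a lift at a generic point is an idea of Scheiderer [16]. Those obstructions do not apply to $H(P)$, which is second-order cone representable.

Fawzi and Parrilo [9] give exponential lower bounds on the number of blocks of fixed order for the cut polytope. Their count includes the linear inequalities. Conforti, Di Summa and Faenza [4] show that the disjunctive formulation for a union of polytopes is optimal in another sense, namely in its number of additional variables.

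The partition used for Theorem 3.6 is Kraft's construction of prefix codes [13]. The sampling used for Theorem 3.9 is a form of Maurey's empirical method.

## 4. Generalizations

Proposition 3.3 uses the function $1/y$ only through property (C). We give two further applications.

### 4.1. OTHER CONVEX FUNCTIONS OF $y$

Let $g$ be tame, continuous and strictly convex on $I$. On some open subinterval $J$, the function $g$ is analytic with $g'\ne0$ and $g''>0$. For $\tau\in J$, put
$$E(u)=\frac{2\,[g(u)-g(\tau)-g'(\tau)(u-\tau)]}{g''(\tau)},\qquad s(u)=\frac{g(u)-g(\tau)}{g'(\tau)}.$$
The function
$$F_\varepsilon=E(u)-2\varepsilon\ell(x)s(u)+\varepsilon^2m(x)$$
is affine in $(x,u,g(u),xg(u))$ and has the limit required by (C).

To check its sign, choose $0<\theta<1$ with $\theta m\ge\ell^2$ on $Z$. In a neighborhood of $\tau$ we have $E\ge\theta s^2$, and so $F_\varepsilon\ge0$ there. Outside this neighborhood, $E$ is bounded away from zero and $s$ is bounded, so $F_\varepsilon\ge0$ for small $\varepsilon$. Proposition 3.3 now gives the following.

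THEOREM 4.1. *Let $g$ be tame, continuous and strictly convex on $I$, and let $Z\subseteq\{0,1\}^n$ be nonempty. Every representation of*
$$\operatorname{conv}\{(x,y,g(y),xg(y)):x\in Z,\ y\in I\}$$
*by tame cones has total weight at least $|Z|$.*

For $g(y)=e^y$, and for $g(y)=y^a$ with $a>1$, the disjunctive formulation [3] attains this bound with one exponential or power cone per point of $Z$.

### 4.2. SEVERAL DENOMINATORS

Let $N_1,\dots,N_d\subseteq\{1,\dots,n\}$, and let $I_1,\dots,I_d$ be nondegenerate compact intervals of positive numbers. Let $S$ be the convex hull of the vectors with coordinates
$$x,\qquad y_k,\quad 1/y_k,\quad x_i/y_k\qquad(k=1,\dots,d;\ i\in N_k),$$
over $x\in[0,1]^n$ and $y_k\in I_k$.

For an upper bound, introduce a probability vector $\mu$ on $\{0,1\}^n$ with mean $x$. For each $k$, impose (1) and the singleton constraints (2) for the cube on $N_k$, with the $\lambda_v$ equal to the marginals of $\mu$. Each pair $(y_v,\rho_v)$ is then $\lambda_v$ times a point of the convex hull of the arc $\{(u,1/u):u\in I_k\}$.

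A feasible point is thus the mean of the following experiment: draw a vertex from $\mu$, and then draw each $y_k$ from the distribution prescribed by the restriction of that vertex to $N_k$. The formulation is therefore exact. It has $\sum_k2^{|N_k|}$ second-order cones.

For the lower bound, take a representation by tame cones of weight at most one. Choose tame lifts $\xi(x,y)$ of the generating points with $x\in\{0,1\}^n$, and put $s_j(y)=\sum_xA_j(\xi(x,y))$ for $j\ge1$. Restrict $y$ to an open box on which every $s_j$ is analytic and is either identically zero or nowhere zero. Let $\hat s_j=0$ in the first case and $\hat s_j=s_j/\|s_j\|$ in the second.

Let $\mathcal J_k$ consist of those $j$ for which $\hat s_j$ is a nonconstant function of $y_k$ alone. These sets are disjoint, so it suffices to prove $|\mathcal J_k|\ge2^{|N_k|}$.

Fix $k$ and write $y=(u,y')$ with $u=y_k$. Choose a finite nonempty set $T$ of values of $y'$ such that, whenever $\hat s_j$ depends on $y'$, the functions $\hat s_j(\cdot,t)$ and $\hat s_j(\cdot,t')$ differ for some $t,t'\in T$. Being tame and analytic, these two functions agree at only finitely many $u$.

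For $v\in Z=\{0,1\}^{N_k}$, let $\xi_v(u)$ be the average of $\xi(x,(u,t))$ over all $t\in T$ and all binary $x$ extending $v$. The curves $\pi\circ\xi_v$ satisfy (C), by (10) applied to the $k$th denominator. For these lifts, $\Phi_j(Z,u)$ is generated by the vectors $s_j(u,t)$, $t\in T$.

Let $j\notin\mathcal J_k$. If $\hat s_j$ is constant, so is this face. Otherwise $\hat s_j$ depends on $y'$, and the face has height at least two for all but finitely many $u$. Since $K_j$ has only finitely many such faces, $j$ is not moving in either case. Proposition 3.3 gives $|\mathcal J_k|\ge2^{|N_k|}$, which completes the proof of the following.

THEOREM 4.2. *The minimum number of second-order cones, or of tame cones of weight one, in a representation of $S$ is $\sum_{k=1}^d2^{|N_k|}$.*

The lower bound carries over to the quadratic hull $\mathrm{QP}(G)$ of [5] when the nodes with plus loops form a stable set. Those nodes play the role of the $y_k$, and the bracket in (10) replaces (10). At least $\sum_k2^{\deg k}$ second-order cones are then needed, where the sum is over these nodes and $\deg k$ is the number of other nodes adjacent to $k$. This equals the number of perspective terms in the inequalities of [5, Proposition 5] for the full neighborhoods.

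## 5. Conclusions

Over a 0–1 polytope, the disjunctive description of ratios with a common denominator uses the fewest possible second-order cones, however many linear inequalities are added. Larger semidefinite blocks do reduce the count. Over a box, each additional row halves the number of blocks until one remains, and Theorem 3.6 lists all possible combinations.

These results concern exact descriptions of the simultaneous hull. They give no lower bounds for polyhedral approximations or for the envelope of one fixed ratio. For general polytopes, Theorem 3.9 shows that the minimum number of second-order cones can be far below the number of vertices, and we leave its determination open.
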